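# Alternating Direction Multiplier Decomposition without Optimal Multipliers: Monotropic and Locally Faithful Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Eckstein derived two decomposition algorithms from the alternating direction method of multipliers, and proved that they converge under hypotheses that supply an optimal Lagrange multiplier. For his alternating step method for monotropic programs, this paper removes that hypothesis and adds no other. On every feasible problem, the primal iterates converge to an optimal solution if there is one, and otherwise tend to infinity in norm. In the first case their path has finite length, with a bound that involves no optimal multiplier. If the dual problem is feasible, the dual iterates independently obey the same alternative. For his epigraphic projection method, the Slater condition is removed when the data are "locally faithful," a class that includes univariate, polyhedral, analytic, and finite strictly convex functions. An example shows that some such restriction is needed. In none of these results need the solution set be bounded.

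## 1. Introduction

This paper concerns convex programs of the form

$$\text{minimize } f(x)+g(z)\quad\text{subject to } Mx=z, \tag{1}$$

where $f$ and $g$ are closed proper convex functions and $M$ has full column rank. Write $a\approx_\epsilon b$ for $\|a-b\|\le\epsilon$. Given $\lambda>0$ and relaxation factors $\rho_k\in(0,2)$, the *generalized alternating direction method of multipliers* is

$$x^{k+1}\approx_{\mu_k}\arg\min_x\Big\{f(x)+\langle p^k,Mx\rangle+\tfrac\lambda2\|Mx-z^k\|^2\Big\}, \tag{2}$$

$$z^{k+1}\approx_{\nu_k}\arg\min_z\Big\{g(z)-\langle p^k,z\rangle+\tfrac\lambda2\|\rho_kMx^{k+1}+(1-\rho_k)z^k-z\|^2\Big\}, \tag{3}$$

$$p^{k+1}=p^k+\lambda\big(\rho_kMx^{k+1}+(1-\rho_k)z^k-z^{k+1}\big). \tag{4}$$

The basic method goes back to Glowinski and Marroco [7] and Gabay and Mercier [6]. Eckstein and Bertsekas [5] introduced the form above, and used Douglas-Rachford splitting to prove convergence when (1) has a Kuhn-Tucker pair. Eckstein [4] then derived two parallel algorithms from it. His *alternating step method* for monotropic programs converges if both the problem and its dual have optimal solutions [4, Theorem 2]. His *epigraphic projection method* converges on solvable block-separable programs that satisfy a Slater condition [4, Theorem 3].

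Later work treats problems with no Kuhn-Tucker pair. Ryu, Liu, and Yin [11] obtain asymptotic feasibility and objective value results under strong duality. They also show that the Douglas-Rachford primal iterates then have an optimal limit *if* they converge. Bauschke and Moursi [1,2] prove convergence of the primal iterates on inconsistent problems, but need a Kuhn-Tucker pair for the minimally shifted problem. Malitsky [10] proves a similar result for the primal-dual hybrid gradient method. Without multipliers, he shows that cluster points of the *averaged* iterates are optimal, provided the solution set is nonempty and bounded and the objective is bounded below.

Here the iterates themselves are shown to converge to a single solution, with no multiplier for any version of the problem and no boundedness assumption. Section 2 does this for (2)-(4) on a class of functions called locally faithful. The class is motivated by the zero duality gap theorems of Rockafellar [13] and Tseng [16].

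Section 3 contains the main result, Theorem 2. For the alternating step method on an arbitrary monotropic program, it gives separate necessary and sufficient conditions for primal and for dual convergence, and bounds the length of each convergent path. It covers infeasible problems, and replaces the requirement $\inf\rho_k>0$ of [4] by $\sum\rho_k=\infty$.

Section 4 removes the Slater condition from the epigraphic projection method for locally faithful data, and shows that it cannot be removed for all convex data. Section 5 concludes.

## 2. The Generalized Alternating Direction Method without a Kuhn-Tucker Pair

Convex analysis notation follows [12], except that $\iota_K$ is the indicator function of $K$. Let $\operatorname{prox}_\phi(w)=\arg\min_x\{\phi(x)+\frac12\|x-w\|^2\}$. Feasible points and optimal solutions are always understood to have finite objective value.

Call a closed proper convex function $\phi$ *locally faithful* if, whenever it is finite and affine on a segment $[x-d,x+d]$, there is a $\delta>0$ such that

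$$\phi(x'+td)=\phi(x')+t\big(\phi(x+d)-\phi(x)\big)\qquad\text{for }\|x'-x\|\le\delta,\ |t|\le\delta. \tag{5}$$

Both sides may be $+\infty$. A set is locally faithful if its indicator is. Let $\mathcal F$ be the class of functions $\bar\phi+\iota_K$, where $\bar\phi$ is everywhere finite and both $\bar\phi$ and $K$ are locally faithful.

**Lemma 1.** Closed proper convex functions of one variable, finite strictly convex functions, and real-analytic convex functions on $\mathbb R^n$ are locally faithful. The property is preserved by sums and affine substitutions whose result is proper, and by maxima of finitely many finite functions. If $\phi$ is finite and locally faithful, then $\{x:\phi(x)\le0\}$ is locally faithful or empty. In particular, proper polyhedral convex functions are locally faithful.

**Proof.** The case $d=0$ of (5) is trivial, and is the only one arising for a strictly convex function. In one variable, a segment with $d\ne0$ is a neighborhood of its midpoint. An analytic function that is affine on a segment is affine on the whole line, and (5) then holds globally by [12, Theorem 8.8].

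Affine substitution clearly preserves the property. If a sum of convex functions is finite and affine on a segment, so is each term, which settles sums.

Suppose $\phi=\max_i\phi_i$ is affine on $[x-d,x+d]$. Indices with $\phi_i(x)<\phi(x)$ play no role near $x$. For any other index, $\phi_i-\phi$ is convex and nonpositive on the segment and zero at its midpoint, so it vanishes on the segment. These $\phi_i$ therefore all satisfy (5) with the same slope.

Finally, suppose $\phi\le0$ on $[x-d,x+d]$. Either $\phi(x)<0$, and $x$ is interior to the level set, or $\phi$ vanishes on the segment and (5) holds with slope zero. ■

The next lemma controls subgradients that may be unbounded.

**Lemma 2.** Let $\phi\in\mathcal F$, $x^k\to x$, and $u^k\in\partial\phi(x^k)$. Then $x\in\operatorname{dom}\phi$, and for each $x'\in\operatorname{dom}\phi$,
$$\limsup_k\,\langle u^k,x'-x\rangle\le\phi(x')-\phi(x).$$

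**Proof.** Write $\phi=\bar\phi+\iota_K$. Since $K$ is closed, $x\in K$. Put $d=(x'-x)/2$ and $c=x+d$. Take $\delta\in(0,1)$ as in (5) for $\iota_K$ and the segment $[c-d,c+d]$.

Suppose $e=x^k-x$ has norm at most $\delta$, and let $\theta$ be the largest number in $[0,1]$ with $c+\theta e\in K$. Then $K$ contains
$$(1-\delta)(c+\theta e)+\delta x^k=c+\theta'e-\delta d,\qquad \theta'=\theta+\delta(1-\theta).$$
By (5), it contains $c+\theta'e$. Hence $\theta=1$, that is, $x^k+d\in K$. For large $k$ we thus have
$$\langle u^k,d\rangle\le\bar\phi(x^k+d)-\bar\phi(x^k).$$
The right side tends to $\bar\phi(x+d)-\bar\phi(x)\le\frac12(\phi(x')-\phi(x))$. ■

The classical convergence proof compares the iterates with a fixed point. There may be none here, so we compare them with a second trajectory, whose primal part stays near one solution.

**Theorem 1.** Let $f,g\in\mathcal F$, let $M$ have full column rank, let $\{\mu_k\}$ and $\{\nu_k\}$ be summable, and let $0<\inf\rho_k\le\sup\rho_k<2$. If (1) has an optimal solution, then every sequence $\{(x^k,z^k)\}$ generated by (2)-(4) converges to one.

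**Proof.** Dividing $f$, $g$, and $p^k$ by $\lambda$, we may take $\lambda=1$. Define
$$z(w)=\operatorname{prox}_g(w),\qquad p(w)=w-z(w),$$
$$x(w)=\arg\min_x\{f(x)+\tfrac12\|Mx-z(w)+p(w)\|^2\},$$
$$r(w)=Mx(w)-z(w),\qquad q(w)=p(w)+r(w).$$
These maps are Lipschitz continuous, and
$$-M^Tq(w)\in\partial f(x(w)),\qquad p(w)\in\partial g(z(w)). \tag{6}$$

Put $w^k=z^k+p^k$. Then (4) reads $w^{k+1}=w^k+\rho_k(Mx^{k+1}-z^k)$, and (3) reads $z^{k+1}\approx_{\nu_k}z(w^{k+1})$. Hence $\|z^k-z(w^k)\|$ and $\|x^{k+1}-x(w^k)\|$ are summable, and
$$w^{k+1}=w^k+\rho_kr(w^k)+e^k,\qquad \sum_k\|e^k\|<\infty. \tag{7}$$

Let $\Delta$ denote the difference between values at two points $w$ and $\bar w$, and set
$$\Gamma(w,\bar w)=\langle\Delta p,\Delta z\rangle+\langle-\Delta q,M\Delta x\rangle=-\langle\Delta w,\Delta r\rangle-\|\Delta r\|^2 .$$
By (6), both inner products in the middle expression are nonnegative. Moreover,
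$$\|\Delta w+\rho\Delta r\|^2=\|\Delta w\|^2-2\rho\Gamma-\rho(2-\rho)\|\Delta r\|^2. \tag{8}$$
If $w=\bar w+\rho r(\bar w)$ with $0<\rho<2$, then $\Gamma\ge0$ gives $\rho\langle r(\bar w),\Delta r\rangle\le-\|\Delta r\|^2$, and so $\|r(w)\|\le\|r(\bar w)\|$.

Let $S$ be the set of minimizers of $f+g\circ M$.

*Step 1: if $r(w_l)\to0$ and $x(w_l)\to x$, then $x\in S$.* Take $x^*\in S$. Apply Lemma 2 to the two inclusions (6), with comparison points $x^*$ and $Mx^*$. The two inner products add up to $-\langle r(w_l),M(x^*-x)\rangle$, which tends to zero. Thus $f(x)+g(Mx)\le f(x^*)+g(Mx^*)$.

*Step 2: behavior near a relative interior solution.* Fix $\bar x\in\operatorname{ri}S$. Choose a basis $\{d_i\}$ of $D=\operatorname{span}(S-\bar x)$ with $\bar x\pm d_i\in S$. Let $\Pi$ be the orthogonal projector onto $MD$. Note that $\Pi M$ is one-to-one on $S$.

Since $f+g\circ M$ is constant on $[\bar x-d_i,\bar x+d_i]$, its two terms are affine there, with slopes $-c_i$ and $c_i$, say. Call $w$ *central* if $\|x(w)-\bar x\|\le\delta$ and $\|r(w)\|\le\delta$. If $\delta>0$ is small enough, (5) and (6) show that every central $\bar w$ satisfies
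$$\langle q(\bar w),Md_i\rangle=\langle p(\bar w),Md_i\rangle=c_i,$$
and that for $|t|\le\delta$,
$$-M^Tq(\bar w)\in\partial f(x(\bar w)+td_i),\qquad p(\bar w)\in\partial g(z(\bar w)+tMd_i).$$
Now $Mx(w)=w-p(w)+r(w)$. So there is a fixed vector $\bar p$ such that, for all central $\bar w$,
$$\Pi p(\bar w)=\Pi q(\bar w)=\bar p,\qquad \Pi r(\bar w)=0,\qquad \Pi Mx(\bar w)=\Pi\bar w-\bar p. \tag{9}$$

For arbitrary $w$ and central $\bar w$, monotonicity applied to the shifted inclusions with $t=\pm\delta$ gives
$$\delta|\langle\Delta p,Md_i\rangle|+\delta|\langle\Delta q,Md_i\rangle|\le\Gamma(w,\bar w).$$
Hence, for some constant $c$,
$$\|\Pi p(w)-\bar p\|+\|\Pi r(w)\|\le c\,\Gamma(w,\bar w). \tag{10}$$

*Step 3: there are points $w_t$ with $x(w_t)\to\bar x$ and $r(w_t)\to0$ as $t\to\infty$.* This is a form of the sequential sum rule (compare [15]). For $t\ge1$, let $(x_t,z_t)$ minimize the strongly convex function
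$$f(x)+g(z)+\tfrac t2\|Mx-z\|^2+\tfrac12\|x-\bar x\|^2 .$$
The minimum is at most $f(\bar x)+g(M\bar x)$. Hence the minimizers are bounded, $Mx_t-z_t\to0$, and, by lower semicontinuity, $x_t\to\bar x$.

With $p_t=t(Mx_t-z_t)$, we have $p_t\in\partial g(z_t)$ and $\bar x-x_t-M^Tp_t\in\partial f(x_t)$. Put $w_t=z_t+p_t$, so that $z(w_t)=z_t$. The strongly convex function defining $x(w_t)$ has at $x_t$ the subgradient $\bar x-x_t+M^T(Mx_t-z_t)$, which tends to zero. Its modulus does not depend on $t$, so $x(w_t)-x_t\to0$. The claim follows.

*Step 4: a trapped trajectory.* Set $\bar w^0=w_t$ and $\bar w^{k+1}=\bar w^k+\rho_kr(\bar w^k)$. Then $\|r(\bar w^k)\|\le\|r(w_t)\|$ for all $k$. We claim that, for large $t$, every $\bar w^k$ is central.

If not, then along some sequence $t\to\infty$, let $\hat w_t$ be the iterate just before the first noncentral one. The steps have length at most $2\|r(w_t)\|\to0$, so $\|x(\hat w_t)-\bar x\|\to\delta$. By Step 1, a cluster point $x$ of $x(\hat w_t)$ lies in $S$. But (9) gives $\Pi\hat w_t=\Pi w_t$, and then $\Pi Mx(\hat w_t)=\Pi Mx(w_t)$. Thus $\Pi Mx=\Pi M\bar x$, so $x=\bar x$. This contradicts $\|x-\bar x\|=\delta$.

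*Step 5: comparison.* Fix a large $t$. By (7) and (8), $\|w^{k+1}-\bar w^{k+1}\|\le\|w^k-\bar w^k\|+\|e^k\|$. So $\{w^k-\bar w^k\}$ is bounded, and therefore so is $\{x(w^k)\}$. Summing (8) now gives
$$\sum_k\Big(\Gamma(w^k,\bar w^k)+\|r(w^k)-r(\bar w^k)\|^2\Big)<\infty .$$
Thus $\limsup\|r(w^k)\|\le\|r(w_t)\|$. Since $t$ can be arbitrarily large, $r(w^k)\to0$. By Step 1, all cluster points of $\{x(w^k)\}$ lie in $S$.

By (10), $\Pi p(w^k)\to\bar p$ and $\sum\|\Pi r(w^k)\|<\infty$. By (7), $\Pi w^k$ converges, and hence so does $\Pi Mx(w^k)$. Since $\Pi M$ is one-to-one on $S$, there is only one cluster point. Finally, $z(w^k)-Mx(w^k)\to0$. ■

## 3. Monotropic Programming

Let $h(x)=\sum_{j=1}^nh_j(x_j)$, where the $h_j$ are arbitrary closed proper convex functions on $\mathbb R$. The monotropic program and its dual [14] are

$$\text{minimize } h(x)\quad\text{subject to } Ax=b, \tag{11}$$

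$$\text{minimize } h^*(A^T\pi)-b^T\pi. \tag{12}$$

Problem (11) can be solvable when (12) is not. This happens, for example, when $h_j(x_j)=x_j\log x_j$ and the constraints force $x_j=0$. Such functions lie outside $\mathcal F$, so a different argument is needed. It will yield a stronger conclusion.

Suppose $A$ has no zero row or column. Let $A_{\cdot j}$ be column $j$ of $A$, and let $d(i)$ count the nonzero entries in row $i$. The alternating step method [4, (18)] is

$$\begin{aligned}
x_j^{k+1}&\approx_{\varepsilon_k}\arg\min_{x_j}\Big\{h_j(x_j)-\langle A_{\cdot j},\pi^k\rangle x_j+\tfrac\lambda2\|A_{\cdot j}\|^2\Big[x_j-y_j^k-\sum_i\frac{a_{ij}(b-Ay^k)_i}{d(i)\|A_{\cdot j}\|^{2}}\Big]^2\Big\},\\
\pi_i^{k+1}&=\pi_i^k+\frac{\lambda\rho_k}{d(i)}(b-Ax^{k+1})_i,\qquad y^{k+1}=y^k+\rho_k(x^{k+1}-y^k).
\end{aligned} \tag{13}$$

Multiply $x_j$ and $y_j$ by $\sqrt\lambda\|A_{\cdot j}\|$. Multiply constraint $i$ by $\sqrt{\lambda/d(i)}$, and divide $\pi_i$ by that factor. The constraint matrix then has entries $a_{ij}/(\sqrt{d(i)}\|A_{\cdot j}\|)$. The Cauchy-Schwarz inequality, applied to each row, shows that its operator norm is at most one. Keeping the old names for the scaled objects, we have $\|A\|\le1$ and

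$$\begin{aligned}
\xi^k&=\operatorname{prox}_h\big(y^k+A^T(\pi^k+b-Ay^k)\big), & x^{k+1}&=\xi^k+e^k,\\
\pi^{k+1}&=\pi^k+\rho_k(b-Ax^{k+1}), & y^{k+1}&=y^k+\rho_k(x^{k+1}-y^k).
\end{aligned} \tag{14}$$

The errors $e^k$ are summable if the $\varepsilon_k$ are.

From now on we study (14) for any $A$ with $\|A\|\le1$, assuming $0<\rho_k\le\bar\rho<2$ and $\sum\|e^k\|<\infty$. Put
$$R=\|b-Ax^1\|+\|x^1-y^0\|+\sum_k\|e^k\|,$$
$$B=(I-A^TA)^{1/2},\qquad r^k=b-A\xi^k,\qquad s^k=B(\xi^k-y^k).$$
The optimality condition for $\xi^k$ is
$$u^k:=A^T\pi^k+A^Tr^k-Bs^k\in\partial h(\xi^k). \tag{15}$$

The analysis has two stages. First, the residuals $(r^k,s^k)$ are shown to have bounded variation on every problem. This makes each of $\{\xi^k\}$ and $\{u^k\}$ a proximal iteration with summable perturbations, and the second stage treats such iterations.

Both stages use a known fact about paracontracting matrices. It is due to Vladimirov, Elsner, and Beyn [17]; see also [3,8]. A proof is included for completeness.

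**Lemma 3.** Let $T_1,\dots,T_l$ be linear maps on a Euclidean space that satisfy $\|T_jx\|^2\le\|x\|^2-\gamma\|x-T_jx\|^2$ for some $\gamma>0$. Then there is a norm $N$ such that
$$N(Tx)+\|x-Tx\|\le N(x)\qquad\text{for all } x \text{ and all } T\in\operatorname{conv}\{I,T_1,\dots,T_l\}. \tag{16}$$

**Proof.** A *path* is a finite sequence with $x^{i+1}=T_{j_i}x^i$. We show by induction on $l$ that paths have length at most a constant times $\|x^0\|$. The case $l=0$ is trivial. A nonexpansive linear map and its adjoint have the same fixed vectors, so the orthogonal complement of the common fixed space is invariant. We may therefore assume that the common fixed space is $\{0\}$.

Consider a path $x^0,\dots,x^K$ that uses every map, and number the maps in order of first use. Let $V_j$ be the common fixed space of $T_1,\dots,T_j$, with $V_0$ the whole space. Put $\delta_j=\operatorname{dist}(x^0,V_j)$ and $\eta=(\|x^0\|^2-\|x^K\|^2)^{1/2}$.

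The point $x$ to which $T_{j+1}$ is first applied satisfies $\|x-x^0\|\le2\delta_j$, because the earlier maps are nonexpansive and fix $V_j$. It also satisfies $\gamma\|x-T_{j+1}x\|^2\le\eta^2$. Hence
$$\|x^0-T_{j+1}x^0\|\le4\delta_j+\eta/\sqrt\gamma .$$
The seminorm $x\mapsto\operatorname{dist}(x,V_j)+\|x-T_{j+1}x\|$ vanishes exactly on $V_{j+1}$, so $\delta_{j+1}\le c(\delta_j+\eta)$. Therefore $\|x^0\|=\delta_l\le c'\eta$. As there are finitely many orderings, $\|x^K\|\le\theta\|x^0\|$ for some $\theta<1$ independent of the path.

Now cut any path into consecutive minimal pieces that use every map, and a remainder. Apart from its last step, each piece omits some map, as does the remainder. By induction, each has length at most a constant times the norm of its first point. These norms decrease geometrically, which completes the induction.

Let $N(x)$ be $\|x\|$ plus the supremum of the lengths of paths starting at $x$. This is a norm, and it satisfies (16) for $T=I,T_1,\dots,T_l$. The left side of (16) is convex in $T$, so (16) holds on the convex hull. ■

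**Lemma 4.** There is a constant $C$, depending only on $A$ and $\bar\rho$, such that
$$\sum_k\big(\|r^{k+1}-r^k\|+\|s^{k+1}-s^k\|\big)\le CR .$$
In particular, $r^k$ and $s^k$ have limits $r^\infty$ and $s^\infty$.

**Proof.** Put
$$G=\begin{bmatrix}A\\B\end{bmatrix},\quad J=\begin{bmatrix}-I&0\\0&I\end{bmatrix},\quad \zeta^k=\begin{bmatrix}\pi^k+b\\By^k\end{bmatrix},\quad \omega^k=\begin{bmatrix}r^k\\s^k\end{bmatrix}.$$
Then $G^TG=I$, $\xi^k=\operatorname{prox}_h(G^T\zeta^k)$, and $\zeta^{k+1}-\zeta^k=\rho_k(\omega^k+JGe^k)$.

Each $\operatorname{prox}_{h_j}$ is nondecreasing and nonexpansive. So $\xi^{k+1}-\xi^k=D_kG^T(\zeta^{k+1}-\zeta^k)$ for a diagonal matrix $D_k$ with entries in $[0,1]$. Writing $U(D)=J(2GDG^T-I)$, we obtain
$$\omega^{k+1}-\omega^k=\tfrac12\big(U(D_k)-I\big)(\zeta^{k+1}-\zeta^k).$$

If the diagonal entries of $D$ are all 0 or 1, then $GDG^T$ is an orthogonal projector, so $U(D)$ is orthogonal. The corresponding $2^n$ maps $I+\frac{\bar\rho}2(U(D)-I)$ satisfy the hypothesis of Lemma 3 with $\gamma=(2-\bar\rho)/\bar\rho$.

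Since $U$ is affine in $D$, the map $T=I+\frac{\rho_k}2(U(D_k)-I)$ lies in the convex hull of these maps and $I$. Also $\|\omega^{k+1}-T\omega^k\|\le2\|e^k\|$. By (16),
$$N(\omega^{k+1})+\|\omega^{k+1}-\omega^k\|\le N(\omega^k)+C\|e^k\| .$$
Sum over $k$ and use $\|\omega^0\|\le2R$. ■

In the next two lemmas, $\phi(x)=\sum_j\phi_j(x_j)$ is closed proper convex, $L$ is a subspace, and $P$ is the orthogonal projector onto $L$. Call $x$ *$L$-optimal* if $\phi(x)$ is finite and $x$ minimizes $\phi$ on $x+L$. Part (a) below uses the familiar sign-compatibility argument for proximity theorems (compare [9]). Part (b) belongs to the duality theory of [14].

**Lemma 5.** (a) There is a constant $\kappa$, depending only on $L$, with the following property. If $\bar x$ is $L$-optimal and $x\in\operatorname{dom}\phi$, then $x+L$ contains an $L$-optimal point within distance $\kappa\|(I-P)(x-\bar x)\|$ of $\bar x$.

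(b) If $\bar x$ is $L$-optimal and $\bar x+L$ meets $\operatorname{dom}\partial\phi$, then $\partial\phi(\bar x)$ meets $L^\perp$.

**Proof.** (a) Let $Q(v)$ be the coordinate box with opposite corners $0$ and $v$. Choose $w\in L\cap Q(x-\bar x)$ of largest $\ell_1$ norm. Convexity of each $\phi_j$ gives
$$\phi(x-w)+\phi(\bar x+w)\le\phi(x)+\phi(\bar x),$$
and hence $\phi(x-w)\le\phi(x)$.

By maximality, $v=x-w-\bar x$ satisfies $L\cap Q(v)=\{0\}$. So the closed cone generated by $Q(v)$ meets $L$ only at $0$. There are at most $3^n$ such cones, and compactness gives
$$\|v\|\le\kappa\|(I-P)v\|=\kappa\|(I-P)(x-\bar x)\|.$$
The same reasoning applies to every point of $(x+L)\cap\operatorname{dom}\phi$. Thus the infimum of $\phi$ over $x+L$ equals its infimum over the part of $x+L$ in the stated closed ball, where it is attained.

(b) Take $x\in(\bar x+L)\cap\operatorname{dom}\partial\phi$. Each directional derivative $\phi_j'(\bar x_j;x_j-\bar x_j)$ is less than $+\infty$, and their sum is nonnegative. So all are finite. For a function of one variable, this implies $\partial\phi_j(\bar x_j)\ne\emptyset$ when $x_j\ne\bar x_j$. When $x_j=\bar x_j$, the same holds by the choice of $x$.

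Hence $\partial\phi(\bar x)$ is a nonempty product of closed intervals, with support function $\phi'(\bar x;\cdot)$. If it missed $L^\perp$, strong separation of disjoint polyhedra would give $w\in L$ with $\phi'(\bar x;w)<0$. This contradicts optimality. ■

The next lemma is the central step. Its perturbations need not lie in $L$, so they move the affine set over which $\phi$ is being minimized. The multipliers for these affine sets may be unbounded, but they do not enter the estimate.

**Lemma 6.** Let $H$ be symmetric positive semidefinite with range $L$. Suppose
$$u^k\in\partial\phi(\xi^k),\qquad \xi^{k+1}=\xi^k-t_kHu^{k+1}+\eta^k\qquad(k\ge0), \tag{17}$$
where $t_k>0$, $\sum t_k=\infty$, $\sum\|\eta^k\|<\infty$, and $\{Hu^k\}$ converges.

(a) If $\bar x$ is $L$-optimal, then
$$\sum_k\|\xi^{k+1}-\xi^k\|\le C\Big(\|\xi^0-\bar x\|+\sum_k\|\eta^k\|\Big),$$
where $C$ depends only on $H$. The limit $\xi^\infty$ satisfies $\phi(\xi^\infty)\le\phi(x)$ for all $x\in\xi^\infty+L$.

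(b) If no $L$-optimal point exists, then $\|\xi^k\|\to\infty$.

**Proof.** Give $L$ the Euclidean norm $\|v\|_H=\langle v,H^\dagger v\rangle^{1/2}$, where $H^\dagger$ is the pseudoinverse. Choose $\tau>0$ with $\tau H_{jj}\le1$ for all $j$, and define $T_jv=v-\tau v_jH_{\cdot j}$ on $L$. Then
$$\|T_jv\|_H^2=\|v\|_H^2-2\tau v_j^2+\tau^2H_{jj}v_j^2\le\|v\|_H^2-\|v-T_jv\|_H^2 .$$
Let $N$ be the norm on $L$ given by Lemma 3. We claim that
$$N(v+Hw)\ge N(v)+\|Hw\|_H\quad\text{whenever } v\in L\text{ and } v_jw_j\ge0\text{ for all } j. \tag{18}$$

First suppose $w=\Theta v$, with $\Theta$ diagonal and nonnegative. For small $\sigma>0$, the map $I-\sigma H\Theta$ on $L$ is a convex combination of $I$ and the $T_j$. So $N(v-\sigma Hw)\le N(v)-\sigma\|Hw\|_H$. Convexity of $N$ along the direction $Hw$ gives (18).

In general, put $a=v+Hw$ and $Z=\{j:v_j=0\}$. The first-order condition shows that $v$ is the unique minimizer of
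$$\|x-a\|_H^2+\sum_{j\notin Z}(w_j/v_j)x_j^2$$
over $\{x\in L:x_j=0\text{ for }j\in Z\}$. Replace the constraints $x_j=0$ by the penalty $\theta\sum_{j\in Z}x_j^2$. The resulting minimizers $v^\theta\in L$ tend to $v$ as $\theta\to\infty$. They satisfy $a=v^\theta+H\Theta_\theta v^\theta$ with $\Theta_\theta$ diagonal and nonnegative. The first case gives $N(a)\ge N(v^\theta)+\|a-v^\theta\|_H$, and (18) follows in the limit.

Now let $\bar x$ be $L$-optimal. Since $(I-P)(\xi^{k+1}-\xi^k)=(I-P)\eta^k$, Lemma 5(a) successively provides $L$-optimal points $\bar x^k\in\xi^k+L$ with
$$\|\bar x^0-\bar x\|\le\kappa\|\xi^0-\bar x\|,\qquad\|\bar x^{k+1}-\bar x^k\|\le\kappa\|\eta^k\| .$$
Lemma 5(b) provides $\bar u^k\in\partial\phi(\bar x^k)$ with $H\bar u^k=0$.

Put $v^k=\xi^k-\bar x^k\in L$ and $w=t_k(u^{k+1}-\bar u^{k+1})$. Each $\partial\phi_j$ is monotone, so $v_j^{k+1}w_j\ge0$. By (17),
$$v^{k+1}+Hw=v^k+\eta^k-(\bar x^{k+1}-\bar x^k).$$
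Hence (18) gives
$$N(v^{k+1})+t_k\|Hu^{k+1}\|_H\le N(v^k)+C\|\eta^k\| .$$
Summing over $k$ and using (17) proves the length bound.

Next, suppose only that $\{\xi^k\}$ has a bounded subsequence. Sum (17), divide by $\sum_{i<k}t_i$, and pass to the limit along that subsequence. This shows that $\lim Hu^k=0$, and hence $Pu^k\to0$.

To finish (a), let $x\in(\xi^\infty+L)\cap\operatorname{dom}\phi$. For each $j$,
$$\limsup_k\,u_j^k(x_j-\xi_j^\infty)\le\phi_j(x_j)-\phi_j(\xi_j^\infty).$$
This is trivial if $x_j=\xi_j^\infty$. Otherwise it follows from the inequality $u_j^k(x_j-\xi_j^k)\le\phi_j(x_j)-\phi_j(\xi_j^k)$ and lower semicontinuity, since $(x_j-\xi_j^\infty)/(x_j-\xi_j^k)\to1$. Sum over $j$. As $\langle u^k,x-\xi^\infty\rangle\to0$, we get $\phi(\xi^\infty)\le\phi(x)$.

For (b), suppose a subsequence of $\{\xi^k\}$ lies in a compact box $K=\prod K_j$. Each $\partial\phi_j(K_j)$ is a closed interval, because $K_j$ is compact and the graph of $\partial\phi_j$ is a complete nondecreasing curve [12, Section 24]. So $P\,\partial\phi(K)$ is a polyhedron, and is closed. Since $Pu^k\to0$, it contains $0$. Some point of $K$ thus has a subgradient in $L^\perp$, and is $L$-optimal. ■

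**Theorem 2.** Consider the alternating step method in the scaled form (14), with $\|A\|\le1$, summable errors, $0<\rho_k\le\bar\rho<2$, and $\sum\rho_k=\infty$. There is a constant $C$, depending only on $A$ and $\bar\rho$, such that the following hold.

(a) Suppose (11) has an optimal solution $\bar x$ for some right-hand side, not necessarily $b$. Then
$$\sum_{k\ge1}\|x^{k+1}-x^k\|\le C\big(\|x^1-\bar x\|+R\big). \tag{19}$$
The limit $x^\infty$ minimizes $\|Ax-b\|$ over $\operatorname{cl}\operatorname{dom}h$, and $h(x^\infty)\le h(x)$ whenever $Ax=Ax^\infty$. If no such $\bar x$ exists, then $\|x^k\|\to\infty$.

(b) Suppose that, for some vector $c$, the function $h^*(A^T\pi+c)-b^T\pi$ attains a finite minimum at $\bar\pi$. Then
$$\sum_{k\ge0}\|\pi^{k+1}-\pi^k\|\le C\big(\|\pi^0-\bar\pi\|+\|c\|+R\big). \tag{20}$$
If (12) is feasible, the limit solves (12). If no such $c$ exists, then $\|\pi^k\|\to\infty$.

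In particular, if (11) is feasible, then $\{x^k\}$ converges to an optimal solution when there is one, and tends to infinity in norm otherwise. The same holds for (12) and $\{\pi^k\}$.

**Proof.** Write $\Delta r^k=r^{k+1}-r^k$, and likewise for the other sequences. Put $\sigma_k=\sum_{i<k}\rho_i$. By (14) and Lemma 4,
$$\pi^k/\sigma_k\to r^\infty,\qquad By^k/\sigma_k\to s^\infty. \tag{21}$$

(a) Take $\phi=h$, $L=\ker A$, and $H=P$. The $L$-optimal points are exactly the solutions of (11) for the various right-hand sides.

Since $PB=P$, (15) gives $Pu^k=-Ps^k$, which converges. Also $P\xi^k=Py^k+Ps^k$ and $P\Delta y^k=\rho_kP(s^k+e^k)$. Therefore
$$P\Delta\xi^k=-\rho_kPu^{k+1}+(1-\rho_k)P\Delta s^k+\rho_kPe^k,\qquad (I-P)\Delta\xi^k=-A^\dagger\Delta r^k .$$
By Lemma 4, (17) holds with $t_k=\rho_k$ and $\sum\|\eta^k\|\le CR$. Since $x^{k+1}=\xi^k+e^k$, Lemma 6 gives (19), the minimality of $h(x^\infty)$, and the divergence assertion.

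It remains to identify $Ax^\infty$. For $x\in\operatorname{dom}h$,
$$\langle u^k,x-\xi^k\rangle\le h(x)-h(\xi^k).$$
The right side is bounded above because $\{\xi^k\}$ is bounded. Divide by $\sigma_k$ and use (15) and (21) to obtain
$$\langle A^T(b-Ax^\infty),\,x-x^\infty\rangle\le0 .$$
This is the optimality condition for minimizing $\|Ax-b\|^2$ over $\operatorname{cl}\operatorname{dom}h$. If (11) is feasible, it follows that $Ax^\infty=b$, and so $x^\infty$ is optimal.

(b) If $b\notin\operatorname{range}A$, no suitable $c$ exists. In that case $r^\infty\ne0$, and $\|\pi^k\|\to\infty$ by (21). So let $b=Aa$, and take
$$\phi(u)=h^*(u)-\langle a,u\rangle,\qquad L=\operatorname{range}A^T,\qquad H=A^TA .$$
The $L$-optimal points are exactly the vectors $A^T\bar\pi+c$ with $(\bar\pi,c)$ as in the statement.

We have $\xi^k-a\in\partial\phi(u^k)$, and $H(\xi^k-a)=-A^Tr^k$ converges. By (14) and (15),
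$$\Delta u^k=-\rho_kH(\xi^{k+1}-a)+(1-\rho_k)A^T\Delta r^k-B\Delta s^k-\rho_kHe^k .$$
So Lemma 6 applies to $\{u^k\}$, again with perturbations of total size at most $CR$.

If no $L$-optimal point exists, then $\|u^k\|\to\infty$, and (15) gives $\|\pi^k\|\to\infty$. Otherwise, Lemma 6(a) bounds the length of $\{u^k\}$. Then (15) and Lemma 4 bound the length of $\{A^T\pi^k\}$. Since $\Delta\pi^k\in\operatorname{range}A$, on which $A^T$ is one-to-one, we obtain (20).

In this case $r^\infty=0$ by (21). Thus the limits satisfy $u^\infty=A^T\pi^\infty-v$, where $v=Bs^\infty$. The identity
$$\xi^k=A^T(b-r^k)+B(By^k+s^k)$$
and (21) give $\xi^k/\sigma_k\to v$. Since $\{A\xi^k\}$ is bounded, $Av=0$.

Suppose $\pi$ is feasible for (12). Then
$$\langle\xi^k,A^T\pi-u^k\rangle\le h^*(A^T\pi)-h^*(u^k),$$
and the right side is bounded above. Dividing by $\sigma_k$ gives $\|v\|^2=\langle v,A^T\pi-u^\infty\rangle\le0$. Hence $u^\infty=A^T\pi^\infty$, and the last assertion of Lemma 6(a) says that $\pi^\infty$ solves (12). ■

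If $x^*$ solves (11) and the minimizations are exact, then $\|b-Ax^1\|\le\|x^1-x^*\|$, and (19) becomes
$$\sum_{k\ge1}\|x^{k+1}-x^k\|\le C\big(\|x^1-x^*\|+\|x^1-y^0\|\big).$$
One constant serves for all cost functions $h_j$ and all $b$, including those for which $\|\pi^k\|\to\infty$.

## 4. Block-Separable Problems: Epigraphic Projection without the Slater Condition

Let $x$ be divided into blocks $x_1,\dots,x_d$, let $m\ge1$, and consider
$$\text{minimize }\sum_{j=1}^d\big(\bar h_{0j}+\iota_{C_j}\big)(x_j)\quad\text{subject to }\sum_{j=1}^dh_{ij}(x_j)\le0,\quad i=1,\dots,m. \tag{22}$$
As in [4], the $\bar h_{0j}$ and $h_{ij}$ are finite convex functions, and the $C_j$ are nonempty closed convex sets.

The epigraphic projection method is (2)-(4) applied to the following data [4, (31)-(33)]. Let $U=\{u\in\mathbb R^{md}:\sum_ju_{ij}=0\text{ for all }i\}$, and put
$$f(x,u)=\sum_j\big(\bar h_{0j}+\iota_{C_j}\big)(x_j)+\iota_U(u),\qquad g(z,v)=\sum_{i,j}\iota_{\operatorname{epi}h_{ij}}(z_{ij},v_{ij}).$$
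The matrix $M$ sends $(x,u)$ to the point with $z_{ij}=x_j$ and $v=u$. Step (3) then consists of $md$ independent projections onto epigraphs.

**Theorem 3.** Suppose the $\bar h_{0j}$, $h_{ij}$, and $C_j$ are locally faithful, as is automatic for blocks of dimension one. Let the errors be summable, and let $0<\inf\rho_k\le\sup\rho_k<2$. If (22) has an optimal solution, then the sequence $\{x^k\}$ of the epigraphic projection method converges to one, from any starting point.

**Proof.** By Lemma 1, each set $\{(z,v):h_{ij}(z_{ij})-v_{ij}\le0\}$ is locally faithful, and so is their intersection. Thus $g\in\mathcal F$. Likewise $f\in\mathcal F$, and $M$ has full column rank.

A point $x$ satisfies the inequalities in (22) exactly when some $u\in U$ has $h_{ij}(x_j)\le u_{ij}$ for all $i$ and $j$. So the solutions of (22) are the $x$-parts of the solutions of (1), and Theorem 1 applies. ■

Local faithfulness cannot simply be omitted, even when there is no duality gap and only the objective violates it.

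**Example.** Take $m=1$ and $d=2$. Let the first block be $(s,t)$, with
$$\bar h_{01}=s+\sqrt{s^2+t^2}-t,\qquad C_1=\{t\ge1\},\qquad h_{11}=s^2 .$$
Let the second block be a free scalar with $\bar h_{02}=h_{12}=0$. Every feasible point is optimal, with value zero. The Lagrangian dual function is at least $-1/(4\pi)$ at any multiplier $\pi>0$, so there is no duality gap.

We show that with $\lambda=\rho_k=1$ and exact steps, $\{x^k\}$ is unbounded from every starting point. Write $(s_k,t_k)$ for the first block of $x^k$, and $R_k\ge1$ for its norm. Let $z_k$ be the copy of $s$, and $p_k$ its multiplier. Let $q^k=(q_1^k,q_2^k)$ be the multiplier for $v^k$.

The function $g$ does not depend on the copy of $t$. So for $k\ge2$, that copy equals $t_k$ and its multiplier is zero. Steps (2) and (4) then give
$$t_{k+1}-t_k\ge1-\frac{t_{k+1}}{R_{k+1}}\ge\frac{s_{k+1}^2}{2R_{k+1}^2},$$
$$p_k=z_k-1-s_{k+1}-\frac{s_{k+1}}{R_{k+1}},\qquad p_{k+1}=p_k+s_{k+1}-z_{k+1}.$$

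Suppose $\{x^k\}$ is bounded. The first relation makes $\{s_k\}$ square-summable. The other two then make $\{2z_{k+1}-z_k\}$ square-summable. Hence $\sum z_k^2<\infty$ and $p_k\to-1$.

The pair $(p_k,q_1^k)$ is normal to $\{(z,v):z^2\le v\}$ at $(z_k,v_1^k)$. So $q_1^k\le0$ and $p_k=-2q_1^kz_k$. It follows that $q_1^k\to-\infty$, and that $v_1^k=z_k^2$ for large $k$. Similarly, $v_2^k\ge0$, $q_2^k\le0$, and $v_2^kq_2^k=0$.

Now $u^{k+1}$ is the projection of $v^k-q^k$ onto $U$, and $q^{k+1}=q^k+u^{k+1}-v^{k+1}$. Subtracting the two components of this equation and using complementarity gives
$$v_2^{k+1}=\max\{0,\ v_2^k+q_1^{k+1}+v_1^{k+1}-v_1^k\}.$$
So $v_2^k=0$ for large $k$. Adding the two components instead shows that $q_1^k+q_2^k$ eventually decreases by exactly $z_{k+1}^2$ at each step. It is therefore bounded below, which contradicts $q_1^k+q_2^k\le q_1^k\to-\infty$.

## 5. Conclusion

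For monotropic programs, the primal and dual sequences of the alternating step method can be analyzed separately. Each converges to a solution of its own problem whenever one exists, along a path of finite length. Theorem 2 thus strengthens the convergence theorem of [4] for this method without narrowing the class of problems.

Theorems 1 and 3 replace a constraint qualification by a structural condition that can often be read from the formulas for the data. The condition is vacuous for (22) when all blocks are scalar. For data outside the class, the theorems of [4,5] are still needed.

The constant in Theorem 2 has not been made explicit, and useful estimates for network matrices would be of interest. Whether the primal path of the epigraphic projection method also has finite length is left open.
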